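\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathcal{Z}}
\def\I{\mathcal{I}}
\def\Q{\mathcal{Q}}
\def\ep{\epsilon}
\def\Loss{\mathrm{Loss}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf Mean field inspection games\\[.3em] with a forward-looking adversarial inspector}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

We study inspection games with $N$ inspectees and an inspector who plans ahead, because her actions change a publicly observed state such as her remaining stock of inspections. All state spaces are finite. Suppose that she is an adversary, meaning that she minimises her own spending plus the average net payoff of the inspectees. Suppose also that switching costs are strongly convex and that her instantaneous best responses are unique and Lipschitz. We prove that the master system of this mean field game with a major player has a unique Lipschitz solution on every finite horizon, with no assumption of noise or weak coupling. The exact symmetric Markov perfect equilibria of the finite games converge to it at rate $N^{-1/2}$, and the inspector's value at rate $1/N$. In the limit, her equilibrium policy is also the best policy to which she could commit. If she gives any other weight to the inspectees' switching costs, there are games with no Lipschitz solution. Finally, we drop the regularity assumptions for adversarial games in which she can randomise and the switching rates are bounded away from zero. There her loss in every Nash equilibrium is within $O(N^{-1/2})$ of the mean field commitment value.

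\section{Introduction}

In an inspection game, an authority with limited means tries to deter agents who profit from breaking a rule. The difficulty that started the subject is that an inspection used today is not available tomorrow. In the game of Dresher (1962) the inspector has a fixed number of inspections, and her single opponent sees how many remain. This line of work is surveyed by Avenhaus, von Stengel and Zamir (2002) and continued by von Stengel (2016). A second theme, going back to Maschler (1966), is what the inspector gains by committing to a policy in advance.

Kolokoltsov and Yang (2015) brought large populations of forward-looking inspectees into the subject, using mean field games. Their inspectees move between finitely many crime levels and pay for their switching rates. They obtain a mean field solution on every horizon, its uniqueness on short horizons, and approximate equilibria of the finite games. Their inspector, however, has no state. Her resources are renewed at every instant and she maximises her current payoff, so Dresher's problem of timing does not arise.

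Once the inspector has a state, the model is a mean field game with a major player in the sense of Huang (2010) and Lasry and Lions (2018). The crime distribution remains random in the limit, and Markov perfect equilibria are described by a coupled system of master equations. Outside linear-quadratic models, little is known about this system on long horizons. Carmona and Wang (2016) treat finite state spaces on short horizons. For diffusions, Cardaliaguet, Cirant and Porretta (2020, 2023) prove short time existence, and convergence of the finite games as long as a smooth solution exists. Delarue and Mou (2025) and Meynard (2026) reach arbitrary horizons by combining monotonicity conditions with a sufficiently strong Brownian noise in the state of the major player. The obstacle is that her feedback creates an interaction between the minor players, and this interaction need not be monotone in the sense of Lasry and Lions (2007).

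In this paper we show that the conflict of interest in an inspection game removes this obstacle. Suppose that the inspector loses what the inspectees gain, net of their switching costs. Then the values of the inspectees form the gradient of her value, her value is concave in the crime distribution, and no shock can form. For regular games, defined in Section 2, this gives existence, uniqueness and convergence on every finite horizon. As far as we know, it is the first such result for a nonlinear class of games with a controlled major state that needs neither noise nor a smallness condition.

Several ingredients are borrowed. A static counterpart of our payoff structure is the zero-sum polymatrix game of Cai, Candogan, Daskalakis and Papadimitriou (2016). Two-sided second order bounds are a familiar route to regularity in potential mean field games without a major player; see Gangbo and M\'esz\'aros (2022). The local theory of Lipschitz solutions follows Bertucci, Lasry and Lions (2024). The passage from a regular solution to convergence is due to Cardaliaguet, Delarue, Lasry and Lions (2019), and was adapted to finite state spaces by Bayraktar and Cohen (2018) and Cecchin and Pelino (2019). Section 5 uses a change of measure from Lacker (2020). The new step is the identity \eqref{key}, which carries both second order bounds through the inspector's optimisation.

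Section 2 describes the game with $N$ inspectees, and Section 3 its mean field version. The main results are in Section 4. For regular adversarial games, Theorem \ref{global} solves the master system, Theorem \ref{commit} identifies the equilibrium with the optimal inspection policy, and Theorem \ref{conv} proves convergence. Theorem \ref{shock} shows that global solvability can fail for every other weight on the switching costs. Section 5 treats adversarial games that are not regular, under a positive lower bound on the switching rates. Two proofs are given in the appendices.

\section{An inspection game with $N$ inspectees and a forward-looking inspector}

Fix a horizon $T>0$, crime levels $1,\dots,d$ with $d\ge2$, and a finite set $\Z$ of states of the inspector. Let $\Sigma_d$ be the simplex of probability vectors in $\R^d$, and let $e_1,\dots,e_d$ be its vertices. We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the maximum norm. Constants $C$ may depend on the data, including $T$, but never on $N$. At time $t$ the inspector is in state $Z_t$, inspectee $n$ is at level $M^n_t$, and the crime distribution is
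$$X^N_t=\frac1N\sum_{n=1}^N e_{M^n_t}\in\mathbb S^N_d:=\Sigma_d\cap N^{-1}\mathbb Z^d .$$

When the inspector is in state $z$, an inspectee at level $i$ chooses switching rates $q=(q_j)_{j\ne i}$ from a compact convex set $\Q_i(z)$ of nonnegative vectors. He pays $c_i(z,q)$ per unit time, where $c_i(z,\cdot)$ is convex and continuous. Rates are allowed to vanish.

We describe an action of the inspector by its consequences. In state $z$ she chooses a triple $(k,r,a)$ from a compact set $\I(z)$. Here $k\in\R$ is her spending per unit time, $r\in\R^d$ lists the profits of the crime levels after expected fines, and $a=(a_y)_{y\ne z}\ge0$ lists the rates at which her state jumps. At time $T$ she chooses a final audit $(k^T,r^T)$ from a compact set $\I^T(z)\subset\R\times\R^d$. All action sets are nonempty. A strategy of any player is a predictable function of the history of $(Z,M^1,\dots,M^N)$, and the final audit may depend on the whole history.

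Her expected spending, and the expected profit and switching cost of inspectee $n$, are
$$K=\E\Big[\int_0^Tk(t)\,dt+k^T\Big],\quad
R^n=\E\Big[\int_0^Tr_{M^n_t}(t)\,dt+r^T_{M^n_T}\Big],\quad
S^n=\E\int_0^Tc_{M^n_t}(Z_t,q^n(t))\,dt .$$
Inspectee $n$ maximises $J^n=R^n-S^n$. The inspector minimises
\begin{equation}\label{loss}
\Loss=K+\frac1N\sum_{n=1}^N(R^n-\theta S^n),
\end{equation}
where $\theta\in\R$ is given. The game is \emph{adversarial} if $\theta=1$, so that her loss is her spending plus the average payoff of the inspectees.

The instantaneous problems of the players are, for $u\in\R^d$, $x\in\Sigma_d$ and $w\in\R^{\Z}$,
\begin{equation}\label{ham}
\begin{aligned}
H_i(z,u)&=\max_{q\in\Q_i(z)}\Big[\sum_{j\ne i}q_j(u_j-u_i)-c_i(z,q)\Big],\\
G(z,x,w)&=\min_{(k,r,a)\in\I(z)}\Big[k+\ip rx+\sum_{y\ne z}a_y(w_y-w_z)\Big],\\
\Psi(z,x)&=\min_{(k^T,r^T)\in\I^T(z)}\big[k^T+\ip{r^T}x\big].
\end{aligned}
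\end{equation}
We call the game \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] Each $c_i(z,\cdot)$ is strongly convex. The maximiser $q_i(z,u)=(q_{ij}(z,u))_{j\ne i}$ in $H_i$ is then unique and Lipschitz in $u$.
\item[(R2)] The minimisers in $G$ and $\Psi$ are unique, and their components $r(z,x,w)$, $a(z,x,w)$ and $r^T(z,x)$ are Lipschitz in $(x,w)$.
\end{itemize}
Regular games have \emph{quadratic regret}: in each problem of \eqref{ham}, an action that is optimal at one argument is within $Ch^2$ of optimal at any argument at distance $h$. Indeed, the two regrets obtained by exchanging the optimal actions are nonnegative. Their sum is bilinear in the difference of the arguments and the difference of the Lipschitz components of the actions.

\begin{example}\label{stock}
Kolokoltsov and Yang (2015) take $\Q_i=[0,Q]^{d-1}$ and $c_i(q)=\sum_jq_j^2$. An investment $\alpha\in[0,F]$ gives the detection probability $P(\alpha)$. After dividing the inspector's payoff by their constant $L$, it corresponds to
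$$k=\alpha/L,\qquad r_i=l_i\big(1-(1+\sigma)P(\alpha)\big),$$
where $l_i$ is the illegal profit at level $i$ and $\sigma l_i$ is the fine. Now give the inspector an exhaustible stock $z\in\{0,\dots,m\}$. For $z\ge1$ the stock falls by one at rate $\alpha$, and for $z=0$ only $\alpha=0$ is allowed. Let each $\I^T(z)$ be a single point. If all $l_i>0$ and $P\in C^2[0,F]$ with $P''<0$, the expression minimised in $G$ is uniformly strongly convex in $\alpha$, and the game is regular.
\end{example}

\begin{remark}
The time integral of the inspector's payoff in Kolokoltsov and Yang (2015) corresponds to $\theta=0$. When $\Z$ is a single point, the equilibrium strategies below do not depend on $\theta$. Their mean field game is therefore also the one-state case of the adversarial game, provided that its terminal payoff comes from a final audit. The value of $\theta$ matters only when the inspector has something to plan.
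\end{remark}

Consider a regular game and strategies that depend on $(t,Z_t,X^N_t)$ and, for an inspectee, on his own level. Let $W^N(t,z,x)$ be the value of the inspector. For $x_i>0$, let $U^N_i(t,z,x)$ be the value of an inspectee at level $i$, and put
$$x^{ij}=x+\frac{e_j-e_i}N,\qquad u^{N,i}=\big(U^N_j(t,z,x^{ij})\big)_{j=1}^d,\qquad q^N_i=q_i(z,u^{N,i}).$$
The crime distribution has the generator
$$L^N\varphi(x)=\sum_{m\ne j}Nx_m\,q^N_{mj}\big[\varphi(x^{mj})-\varphi(x)\big].$$
Let $L^{N,i}$ be the same operator with $Nx_m-\mathbf 1_{m=i}$ in place of $Nx_m$. It describes the moves of the other inspectees. Write $\Delta_y\varphi=\varphi(t,y,x)-\varphi(t,z,x)$. Dynamic programming gives
\begin{equation}\label{nash}
\begin{aligned}
-\partial_tU^N_i&=L^{N,i}U^N_i+r_i(z,x,W^N)+H_i(z,u^{N,i})+\sum_{y\ne z}a_y(z,x,W^N)\Delta_yU^N_i,\\
-\partial_tW^N&=L^NW^N-\theta\sum_ix_ic_i(z,q^N_i)+G(z,x,W^N),
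\end{aligned}
\end{equation}
with $U^N_i=r^T_i(z,x)$ and $W^N=\Psi(z,x)$ at time $T$. As an argument of $G$, $r$ or $a$, the symbol $W^N$ stands for the vector $W^N(t,\cdot,x)$.

This is a finite system of ordinary differential equations with a locally Lipschitz right side of linear growth, so it has a unique solution. Since the optimisers are unique, it describes the only symmetric Markov perfect equilibrium, up to null sets of times. The values are expected payoffs, and so are bounded uniformly in $N$.

\section{The mean field inspection game}

With a continuum of inspectees, the only aggregate randomness is the path of $Z$. A \emph{policy} $\pi$ is a strategy of the inspector that depends on the history of $Z$ alone. A \emph{plan} $\bar q$ prescribes rates $\bar q_i(t)\in\Q_i(Z_{t-})$ for every level $i$, as predictable functions of the history of $Z$. Under a plan, the crime distribution solves
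\begin{equation}\label{forward}
\dot X_t=\sum_{i\ne j}X_{t,i}\,\bar q_{ij}(t)(e_j-e_i),\qquad X_0=x.
\end{equation}
It is also the conditional law, given $Z$, of one inspectee who follows the plan from the initial law $x$. His payoff is
\begin{equation}\label{J}
J(\pi,\bar q;x)=\E\Big[\int_0^T\sum_iX_{t,i}\big(r_i(t)-c_i(Z_t,\bar q_i(t))\big)dt+\ip{r^T}{X_T}\Big].
\end{equation}

Fix $Z_0=z$. Let $K^\pi$ be the spending under $\pi$, and let $V^\pi_i$ be the best payoff of an inspectee who starts at level $i$ and faces $\pi$. By dynamic programming, $V^\pi$ is the initial value of the unique bounded solution of
$$V_t=\E\Big[r^T+\int_t^T\big(r(s)+H(Z_s,V_s)\big)ds\,\Big|\,Z_s,\ s\le t\Big].$$
A measurable choice of maximisers in $H(Z_{t-},V_{t-})$ is a plan that is optimal from every level. Under a policy the inspectees do not interact, so $V^\pi_i$ is also the best payoff in the game with $N$ inspectees. None of this requires regularity.

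In an adversarial game, $(\pi,\bar q)$ is an \emph{equilibrium} from $(z,x)$ if $J(\pi,\bar q;x)=\ip{V^\pi}x$ and $\pi$ minimises $K^\pi+J(\pi,\bar q;x)$ for the given plan. The \emph{commitment value} is the least loss that the inspector can secure by announcing her policy first:
\begin{equation}\label{Wc}
W_c(z,x)=\inf_\pi\big[K^\pi+\ip{V^\pi}x\big].
\end{equation}

For a regular game and any $\theta$, define the drift of the population and its switching cost by
\begin{equation}\label{bk}
\begin{aligned}
b(z,x,u)&=\sum_{i\ne j}x_iq_{ij}(z,u)(e_j-e_i),\\
\kappa(z,x,u)&=\sum_ix_ic_i(z,q_i(z,u))=\ip u{b(z,x,u)}-\ip x{H(z,u)}.
\end{aligned}
\end{equation}
Note that $b(z,x,\cdot)$ is the gradient of the convex function $\ip x{H(z,\cdot)}$. The formal limit of \eqref{nash} is the \emph{master system} for $U(t,z,x)\in\R^d$ and $W(t,z,x)\in\R$:
\begin{equation}\label{master}
\begin{aligned}
-\partial_tU-b(z,x,U)\cdot\nabla U&=r(z,x,W)+H(z,U)+\sum_{y\ne z}a_y(z,x,W)\Delta_yU,\\
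-\partial_tW-b(z,x,U)\cdot\nabla W&=G(z,x,W)-\theta\kappa(z,x,U),\\
U(T,z,x)=r^T(z,x),&\qquad W(T,z,x)=\Psi(z,x).
\end{aligned}
\end{equation}
Gradients are taken along the simplex. By a \emph{solution} we mean a pair that is Lipschitz in $(t,x)$, takes the terminal values, and satisfies the equations almost everywhere.

A \emph{characteristic} in state $z$ is a solution of $\dot x_t=b(z,x_t,U(t,z,x_t))$. It stays in $\Sigma_d$. Along every characteristic, the left sides of \eqref{master} may be replaced by $-\frac d{dt}U(t,z,x_t)$ and $-\frac d{dt}W(t,z,x_t)$. This holds for almost every starting point by Fubini's theorem, because the flow is bi-Lipschitz onto its image. The integrated identities then extend to every starting point by continuity. Conversely, these identities imply \eqref{master} at points of differentiability.

\section{Main results}

We first solve the master system and interpret its solution. We then prove convergence of the finite games, and finally show what can go wrong when $\theta\ne1$.

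\begin{theorem}\label{global}
Let the game be regular and adversarial. For every $T>0$, the system \eqref{master} has a unique solution $(U,W)$ on $[0,T]$. For all $t$, $z$ and $x,x'\in\Sigma_d$,
\begin{equation}\label{gap}
0\le W(t,z,x)+\ip{U(t,z,x)}{x'-x}-W(t,z,x')\le C|x'-x|^2 .
\end{equation}
In particular $W$ is concave in $x$, with gradient $U$ along the simplex. It is a $C^1$ solution of the Isaacs equation
\begin{equation}\label{isaacs}
-\partial_tW=\ip x{H(z,\nabla W)}+G(z,x,W).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{A}.
\end{proof}

Given an initial position $(z,x)$ and a path of $Z$, let $X^*$ solve
$$\dot X^*_t=b\big(Z_t,X^*_t,U(t,Z_t,X^*_t)\big),\qquad X^*_0=x .$$
Let $q^*$ be the plan $q_i(Z_{t-},U(t,Z_{t-},X^*_t))$. Let $\pi^*$ be the policy that uses the minimisers in $G(Z_{t-},X^*_t,W(t,\cdot,X^*_t))$ and $\Psi(Z_T,X^*_T)$. To carry out $\pi^*$, the inspector needs no observation of the population after time $0$.

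\begin{theorem}\label{commit}
Let the game be regular and adversarial, and fix $(z,x)$.

(i) The pair $(\pi^*,q^*)$ is an equilibrium, with loss $W(0,z,x)$ and $V^{\pi^*}=U(0,z,x)$.

(ii) We have $W(0,z,x)=W_c(z,x)$, and $\pi^*$ is the only minimiser in \eqref{Wc}, up to null sets.

(iii) In every equilibrium, $(Z,X)$ has the law that $(Z,X^*)$ has under $\pi^*$.
\end{theorem}

The same holds from every initial time, so the feedback defined by $(U,W)$ is Markov perfect. By (ii), the optimal commitment is time consistent.

\begin{proof}
Let $\pi$ be any policy. Between jumps of $Z$, the curve $X^*$ is a characteristic. Dynkin's formula for $W(t,Z_t,X^*_t)$ and the definitions of $G$ and $\Psi$ give
\begin{equation}\label{ver1}
W(0,z,x)=\E\Big[\Psi+\int_0^T\Big(G-\kappa-\sum_ya_y(t)\Delta_yW\Big)dt\Big]\le K^\pi+J(\pi,q^*;x).
\end{equation}
Equality holds exactly when $\pi$ uses the minimisers almost everywhere, that is, when $\pi=\pi^*$ up to null sets.

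Now let the inspector use $\pi^*$, and let an inspectee starting at $i$ use any rates $q(t)$. Dynkin's formula for $U_{M_t}(t,Z_t,X^*_t)$ gives
\begin{equation}\label{ver2}
U_i(0,z,x)=\E\Big[r^T_{M_T}+\int_0^T\Big(r_{M_t}+H_{M_t}-\sum_{j\ne M_t}q_j(t)(U_j-U_{M_t})\Big)dt\Big].
\end{equation}
The right side is at least his payoff, with equality exactly when he follows $q^*$ almost everywhere. This proves (i). Since $J(\pi,q^*;x)\le\ip{V^\pi}x$, part (ii) follows from \eqref{ver1}.

In an equilibrium $(\pi,\bar q)$ the loss is $K^\pi+\ip{V^\pi}x$. A deviation to $\pi^*$ gives a loss of at most $K^{\pi^*}+\ip{V^{\pi^*}}x=W_c(z,x)$. Hence $\pi=\pi^*$ by (ii). By \eqref{ver2}, $\bar q_i(t)=q^*_i(t)$ almost everywhere on $\{X_{t,i}>0\}$. So $X$ and $X^*$ solve the same linear equation \eqref{forward}.
\end{proof}

\begin{theorem}\label{conv}
Let the game be regular and adversarial, and let $T>0$ be arbitrary.

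(i) For all $N$, $t$, $z$, $x\in\mathbb S^N_d$ and all $i$ with $x_i>0$,
$$|U^N_i(t,z,x)-U_i(t,z,x)|\le\frac C{\sqrt N},\qquad 0\le W(t,z,x)-W^N(t,z,x)\le\frac CN .$$

(ii) The equilibrium process $(Z^N,X^N)$ of \eqref{nash} and the process $(Z,X^*)$ under $\pi^*$, started from the same position, can be coupled so that
$$\mathbb P\big(Z^N_t\ne Z_t\text{ for some }t\big)+\E\sup_t|X^N_t-X^*_t|\le\frac C{\sqrt N}.$$

(iii) The feedback strategies defined by $(U,W)$, evaluated at $X^N_t$, form a $C/N$-equilibrium of the finite game from every initial time and position.
\end{theorem}

\begin{proof}
(i) We may assume $N\ge4$. Write $Y=(U,W)$ and $\eta=N^{-1/2}$. Take a smooth probability density $\phi$ with compact support in the interior of $\Sigma_d$, and put
$$Y^\eta(t,z,x)=\int Y\big(t,z,(1-\eta)x+\eta p\big)\phi(p)\,dp .$$
On the whole simplex, $\|Y^\eta-Y\|\le C\eta$, $\|\nabla Y^\eta\|\le C$ and $\|\nabla^2Y^\eta\|\le C/\eta$. Average \eqref{master} in the same way. Its coefficients are Lipschitz in $x$ and $\nabla Y$ is bounded. Hence $Y^\eta$ satisfies \eqref{master} up to $O(\eta)$, for every $x$ and almost every $t$.

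Let $e(t)$ be the largest absolute difference, over $z$ and the grid, between a component of $(U^N,W^N)$ and the same component of $Y^\eta$. Then $\|u^{N,i}-U^\eta\|\le e(t)+C/N$. By Taylor's formula, both $L^NY^\eta$ and $L^{N,i}Y^\eta$ equal
$$b(z,x,U^\eta)\cdot\nabla Y^\eta+O\big(e(t)+(N\eta)^{-1}\big).$$
The other terms of \eqref{nash} are Lipschitz functions of bounded values. So each component $\varphi$ of the difference satisfies $-\partial_t\varphi=L\varphi+O(e(t)+\eta)$, where $L$ is one of the Markov generators $L^N$, $L^{N,i}$. Also $e(T)\le C\eta$. The maximum principle and Gronwall's inequality give $e\le C\eta$. Thus $U^N-U$ and $W^N-W$ are $O(N^{-1/2})$.

To improve the second estimate, note that \eqref{gap} gives
$$-C/N\le N\big[W(t,z,x^{mj})-W(t,z,x)\big]-(U_j-U_m)(t,z,x)\le0 .$$
By quadratic regret, $q^N_m$ is within $C/N$ of optimal in $H_m(z,U)$. Hence
$$L^NW-\sum_mx_mc_m(z,q^N_m)=\ip x{H(z,U)}-\gamma,\qquad 0\le\gamma(t,z,x)\le C/N .$$
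By \eqref{isaacs}, $W$ solves the second equation of \eqref{nash}, with the rates $q^N$ held fixed and with $\gamma$ added to the right side. It is therefore the inspector's value against $q^N$ when her running loss is raised by $\gamma$. This gives $0\le W-W^N\le C/N$.

(ii) While $Z^N=Z$, let the two states make each jump together at the smaller of their two rates. Let $\tau$ be the time at which they first differ. Before $\tau$, part (i) shows that the drifts of $X^N$ and $X^*$ differ by at most $C(|X^N_t-X^*_t|+N^{-1/2})$. The martingale part of $X^N$ has second moment at most $C/N$. The inequalities of Doob and Gronwall give $\E\sup_{t\le\tau\wedge T}|X^N_t-X^*_t|\le CN^{-1/2}$. The intensity of $\tau$ is also at most $C(|X^N_t-X^*_t|+N^{-1/2})$, so $\mathbb P(\tau\le T)\le CN^{-1/2}$. Since $\Sigma_d$ is bounded, the claim follows.

(iii) The payoffs $(\tilde U^N,\tilde W^N)$ of this profile solve the linear version of \eqref{nash} in which all actions are prescribed by $(U,W)$. The comparison with $Y^\eta$ in (i) shows that they are within $CN^{-1/2}$ of $(U,W)$. By Dynkin's formula, the gain from any deviation is at most $T$ times the largest regret of the prescribed action in \eqref{ham}, evaluated at these payoffs. The final audit is exactly optimal. Quadratic regret bounds the gain by $C/N$.
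\end{proof}

\begin{theorem}\label{shock}
For every $\theta\ne1$ there are a horizon $T$ and a regular game, with two crime levels, three states of the inspector and quadratic switching costs, such that \eqref{master} has no Lipschitz solution on $[0,T]$.
\end{theorem}

\begin{proof}
See Appendix \ref{B}.
\end{proof}

Thus $\theta=1$ is the only weight for which every regular game has a Lipschitz solution on every horizon.

\section{Approximation analysis}

Classical inspection games are not regular. The inspector has finitely many actions and mixes between them, so her best response is discontinuous. In this section we drop (R1) and (R2). We assume instead that $\I(z)$ and $\I^T(z)$ are convex, which means that she can randomise.

Such games are limits of regular ones. For $\eta>0$, make the replacements
$$c_i\mapsto c_i+\eta|q|_2^2,\qquad k\mapsto k+\eta(|r|_2^2+|a|_2^2),\qquad k^T\mapsto k^T+\eta|r^T|_2^2,$$
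where $|\cdot|_2$ is the Euclidean norm. The new game is regular, and every payoff changes by at most $C\eta$. Its equilibrium \eqref{nash} is therefore a $C\eta$-equilibrium of the original game, so $\ep$-equilibria exist for all $N$ and all $\ep>0$. In the adversarial case, Theorem \ref{commit} shows that its value is within $C\eta$ of $W_c$, and that its policy $\pi^*$ is within $C\eta$ of optimal in \eqref{Wc}.

The constants in Theorem \ref{conv} depend on $\eta$. The next estimate needs no regularity, and it covers asymmetric and history dependent equilibria.

\begin{theorem}\label{all}
Let the game be adversarial, with convex sets $\I(z)$ and $\I^T(z)$. Suppose that all admissible switching rates of the inspectees are at least $\delta>0$. Consider any $\ep$-Nash equilibrium, $\ep\ge0$, of the game with $N$ inspectees, started from state $z$ and from given levels with distribution $x$.

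(i) The inspector's loss satisfies
$$W_c(z,x)-\ep-CN^{-1/2}\le\Loss\le W_c(z,x)+\ep .$$

(ii) Let $\hat\pi$ be the policy obtained by averaging her equilibrium actions given the history of $Z$. Then $\hat\pi$ is within $2\ep+CN^{-1/2}$ of optimal in \eqref{Wc}.

(iii) Let $\bar J_i$ be the average payoff of the inspectees who start at level $i$. If $N\to\infty$, $\ep\to0$ and $x$ tends to an interior point $x^0$ of $\Sigma_d$, then every limit point of $\bar J$ is a supergradient of the concave function $W_c(z,\cdot)$ at $x^0$.

Here $C$ depends only on $T$, $d$, $\delta$ and bounds on the actions and costs.
\end{theorem}

\begin{proof}
If the inspector deviates to a policy $\pi$, she spends $K^\pi$, and an inspectee starting at $i$ earns at most $V^\pi_i$. This gives the upper bound in (i).

Define $\hat\pi$ by the predictable projection of $(k,r,a)$ on the filtration of $Z$, and by the conditional expectation of $(k^T,r^T)$ given the path of $Z$. By convexity these actions are admissible. The projection of $a$ is the jump intensity of $Z$ in its own filtration, and this intensity determines the law of $Z$ (Jacod 1975). So $Z$ has the same law under $\hat\pi$ as in the equilibrium, and $K^{\hat\pi}=K$. We claim that for every level $i$ with $N_i:=Nx_i>0$,
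\begin{equation}\label{claim}
V^{\hat\pi}_i\le\bar J_i+\ep+CN_i^{-1/2}.
\end{equation}

Let $\bar q$ be a plan that is optimal against $\hat\pi$ from every level. Let $\rho^n$ be the density process, relative to the equilibrium law, of the law obtained when inspectee $n$ alone deviates to $\bar q$. If $\nu^{n,j}$ counts his jumps to level $j$, then
$$d\rho^n_t=\rho^n_{t-}\sum_{j\ne M^n_{t-}}\Big(\frac{\bar q_{M^n_{t-}j}(t)}{q^n_j(t)}-1\Big)\big(d\nu^{n,j}_t-q^n_j(t)\,dt\big).$$
The rates are bounded and $q^n_j\ge\delta$, so $\E(\rho^n_t)^2\le C$. By the product rule, $\rho^n_te_{M^n_t}$ has the drift
$$\rho^n_t\sum_{j\ne M^n_t}\bar q_{M^n_tj}(t)\,(e_j-e_{M^n_t}),$$
and its martingale part has second moment at most $C$. For different $n$ these martingales have no common jumps, so they are orthogonal.

Let $\mu_t$ be the average of $\rho^n_te_{M^n_t}$ over the inspectees who start at $i$. It solves the linear equation \eqref{forward} from $e_i$, up to a martingale with second moment at most $C/N_i$. If $X$ is the exact solution from $e_i$, Gronwall's inequality gives $\E|\mu_t-X_t|\le CN_i^{-1/2}$.

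The average payoff of these $N_i$ unilateral deviations is the right side of \eqref{J}, computed under the equilibrium law, with $\mu$ in place of $X$. It is at most $\bar J_i+\ep$. Replacing $\mu$ by $X$ changes it by at most $CN_i^{-1/2}$. Since $X$ is adapted to $Z$, we may then replace $r$ and $r^T$ by their projections. The result is $J(\hat\pi,\bar q;e_i)=V^{\hat\pi}_i$, which proves \eqref{claim}.

Multiply \eqref{claim} by $x_i$ and sum. Since $\sum_ix_iN_i^{-1/2}\le(d/N)^{1/2}$, we get
$$W_c(z,x)\le K^{\hat\pi}+\ip{V^{\hat\pi}}x\le\Loss+\ep+CN^{-1/2}.$$
With the upper bound, this proves (i) and (ii). In the situation of (iii), for every $x'\in\Sigma_d$,
$$W_c(z,x')\le K+\ip{V^{\hat\pi}}{x'}\le\Loss+\ip{\bar J}{x'-x}+o(1)\le W_c(z,x)+\ip{\bar J}{x'-x}+o(1).$$
The function $W_c(z,\cdot)$ is an infimum of uniformly bounded affine functions, hence concave and Lipschitz. Passing to the limit proves (iii).
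\end{proof}

\begin{remark}
The lower bound in (i) uses only the optimality of the inspectees. It therefore also holds when the inspector commits to an arbitrary history dependent strategy. If switching is free, then $\theta$ drops out of \eqref{loss}, and Theorem \ref{all} holds for every $\theta$.
\end{remark}

\appendix

\section{Proof of Theorem \ref{global}}\label{A}

The proof has four steps. The first is valid for every $\theta$.

\medskip
Step 1: local existence and uniqueness. With $Y=(Y_z)_{z\in\Z}$ and $Y_z=(U,W)(\cdot,z,\cdot)$, the system has the form
$$-\partial_tY_z-b_z(x,Y)\cdot\nabla Y_z=f_z(x,Y).$$
Here $b_z$ is bounded and Lipschitz, and $f_z$ is locally Lipschitz with linear growth. Gronwall's inequality along characteristics gives a constant $M$ such that $\|Y\|\le M$ for every solution on any interval $[t_0,T]\subset[0,T]$.

Let data $Y^1$ be given at time $t_1$, bounded by $M$ and with Lipschitz constant $\Lambda$. Consider the continuous functions $Y$ on $[t_1-\tau,t_1]\times\Sigma_d$ that are bounded by $M+1$ and $(2\Lambda+1)$-Lipschitz in $x$. They form a complete space in the uniform norm. Define
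$$(\Gamma Y)_z(t,x)=Y^1_z(x_{t_1})+\int_t^{t_1}f_z(x_s,Y(s,x_s))\,ds,\qquad\dot x_s=b_z(x_s,Y(s,x_s)),\quad x_t=x .$$
Let $\tau\le1$, and let $C'$ denote constants depending on $M$ and $\Lambda$. The flow is $e^{C'\tau}$-Lipschitz in $x$, and it moves by at most $C'\tau\sup\|Y-Y'\|$ when $Y$ is replaced by $Y'$. So $\Gamma Y$ is bounded by $M+C'\tau$ and has Lipschitz constant at most $e^{C'\tau}(\Lambda+C'\tau)$. Moreover $\Gamma$ is $C'\tau$-Lipschitz. For a small $\tau=\tau(M,\Lambda)$ it is therefore a contraction of this space.

The fixed point satisfies the equations along characteristics. It is Lipschitz in $t$ because $b_z$ and $f_z$ are bounded on its range, so it is a solution. Any two solutions belong to such a space when $\Lambda$ is large. They coincide by repeating the argument on successive intervals.

It remains to bound the Lipschitz constant in $x$ of a solution on $[t_0,T]$, independently of $t_0$. From now on $\theta=1$.

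\medskip
Step 2: the lower bound in \eqref{gap}. Put
$$B_z(t,x,x')=W(t,z,x)+\ip{U(t,z,x)}{x'-x}-W(t,z,x').$$
Fix $z$ and omit it from $H$, $G$ and $b$. Let $x=x_t$ be a characteristic, and let $x'=x'_t$ solve $\dot x'=b(x',v)$, with $v$ to be chosen. Write
$$u=U(t,z,x),\quad u'=U(t,z,x'),\quad w=W(t,\cdot,x),\quad w'=W(t,\cdot,x'),$$
and let $(k,r,a)$ be the minimiser in $G(x,w)$. By \eqref{bk} and $\theta=1$,
\begin{align*}
-\frac d{dt}W(t,z,x)&=k+\ip rx+\sum_ya_y(w_y-w_z)+\ip x{H(u)}-\ip u{b(x,u)},\\
-\frac d{dt}\ip u{x'-x}&=\Big\langle r+H(u)+\sum_ya_y\Delta_yU(t,z,x),\,x'-x\Big\rangle-\ip u{b(x',v)-b(x,u)}.
\end{align*}
If $v=u'$, then $x'$ is also a characteristic, and
\begin{equation}\label{second}
-\frac d{dt}W(t,z,x')=G(x',w')+\ip{x'}{H(u')}-\ip{u'}{b(x',v)}.
\end{equation}
Whenever \eqref{second} holds, we can combine the three formulas, using $\ip{U(t,y,x)}{x'-x}=B_y+w'_y-w_y$. This gives
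\begin{equation}\label{key}
-\frac d{dt}B_z=\sum_{y\ne z}a_y(B_y-B_z)+E_1+E_2,
\end{equation}
where
\begin{align*}
E_1&=k+\ip r{x'}+\sum_ya_y(w'_y-w'_z)-G(x',w'),\\
E_2&=\ip{x'}{H(u)-H(u')}-\ip{u-u'}{b(x',v)}.
\end{align*}
The term $E_1$ is the inspector's regret from using at $(x',w')$ the action that is optimal at $(x,w)$. Likewise $B_z(T,x,x')$ is a regret in the final audit. So
\begin{equation}\label{E1}
0\le E_1\le C\big(|x-x'|+\|w-w'\|\big)^2,\qquad 0\le B_z(T,x,x')\le C|x-x'|^2 .
\end{equation}
Since $b(x',\cdot)$ is the gradient of the convex function $\ip{x'}{H(\cdot)}$, we have
\begin{equation}\label{E2}
E_2\ge0\ \text{ if }v=u',\qquad E_2\le0\ \text{ if }v=u .
\end{equation}

We use the following comparison principle. Let $(D_z)$ be continuous functions of $(t,x,x')$ that are nonnegative at time $T$. Suppose that for every $z$ and every starting point there is a pair of curves along which $-\frac d{dt}D_z\ge\sum_ya_y(D_y-D_z)$, with bounded $a_y\ge0$. Then $D\ge0$. Indeed, let $m(t)$ be the maximum over $(z,x,x')$ of the negative part of $D$. Integrating with the factor $\exp(-\int\sum_ya_y)$ gives $m(t)\le C\int_t^Tm(s)\,ds$, so $m=0$.

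Take $v=u'$. Then \eqref{key}--\eqref{E2} and this principle give $B\ge0$.

\medskip
Step 3: the upper bound in \eqref{gap}. From $B\ge0$ and $\|U\|\le M$ we obtain
\begin{equation}\label{LipW}
|W(t,z,x)-W(t,z,x')|\le M|x-x'| .
\end{equation}
We also obtain
$$0\le B_z(t,x,x')\le B_z(t,x,x')+B_z(t,x',x)=\ip{U(t,z,x)-U(t,z,x')}{x'-x}.$$
Since $U$ is continuous, $W$ is differentiable in $x$ with gradient $U$ along the simplex. The function $H$ depends only on differences of coordinates, so the second equation of \eqref{master} becomes \eqref{isaacs}. Its right side is continuous. Hence $W$ is $C^1$, and \eqref{second} holds for every choice of $v$.

Now take $v=u$, so that the second population copies the switching rates of the first. Then $x_t$ and $x'_t$ solve the same forward Kolmogorov equation, and their $\ell^1$ distance is nonincreasing. By \eqref{E1} and \eqref{LipW}, both $E_1$ and $B_z(T,x,x')$ are at most $C_0|x-x'|^2$, where $C_0$ depends only on the data. Also $E_2\le0$. The comparison principle therefore applies to
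$$D_z=C_0(1+T-t)|x-x'|^2-B_z .$$
It gives $B\le C_1|x-x'|^2$ with $C_1=C_0(1+T)$. This constant involves neither $t_0$ nor the Lipschitz constant of $U$.

\medskip
Step 4: continuation. Let $x'$ be an interior point, let $h=|x-x'|$ be small, and put $x''=x'+h(e_j-e_i)$. Omitting $t$ and $z$, we have
$$\ip{U(x)-U(x')}{x''-x'}=B(x,x'')-B(x,x')-B(x',x'')\le9C_1h^2 .$$
Exchanging $i$ and $j$, we see that the pointwise Lipschitz constant of $U_j-U_i$ is at most $9C_1$ at every interior point. By convexity of $\Sigma_d$ and continuity, $U_j-U_i$ is $9C_1$-Lipschitz on $\Sigma_d$.

The functions $b(z,x,U)$ and $H(z,U)$ depend on $U$ only through these differences. So their Lipschitz constants in $x$ are bounded by the data. By \eqref{LipW}, the same is true of $r(z,x,W)$ and $a(z,x,W)$. Let $\ell(t)$ be the largest Lipschitz constant of the functions $U(t,z,\cdot)$. Integrating the first equation of \eqref{master} along two characteristics gives $\ell(t)\le C+C\int_t^T\ell(s)\,ds$. Hence $\ell\le C$, independently of $t_0$. Step 1 now extends the solution to $[0,T]$ in finitely many steps of equal length. \qed

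\section{Proof of Theorem \ref{shock}}\label{B}

Level 1 is compliance and level 2 is violation. Let $\Q_i=[0,1]$, $c_i(q)=q^2$ and $\Z=\{-1,0,1\}$. The states $z=\pm1$ are absorbing and leave the inspector no choice:
$$k=-z/2,\quad r=(0,z),\qquad k^T=z/2,\quad r^T=(0,-z).$$
Thus state $1$ means leniency followed by a strict final audit, and state $-1$ means the reverse. In state $0$ she chooses the rates $a_{\pm1}\in[0,\bar a]$, and
$$k=k_0+\ep(a_1^2+a_{-1}^2),\quad r=0,\qquad k^T=k_1,\quad r^T=0 .$$
This game is regular for all $\ep>0$. We choose $\ep$, $\bar a$, $k_0$, $k_1$ and $T$ below.

Use the variables $s=T-t$, $\xi=x_2-\frac12$ and $u=U_2-U_1$. The pair $(u,W)$ solves a closed system, to which Step 1 of Appendix \ref{A} applies. Where $|u|\le2$, it reads
\begin{equation}\label{red}
\begin{aligned}
\partial_su-\beta\,\partial_\xi u&=z-\tfrac14u|u|+\sum_ya_y\Delta_yu,\qquad\beta=\tfrac14u-\tfrac12\xi|u|,\\
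\partial_sW-\beta\,\partial_\xi W&=G-\theta\big(\tfrac18u^2-\tfrac14\xi u|u|\big).
\end{aligned}
\end{equation}

\medskip
Step 1: the absorbing states. For $z=\pm1$ we have $G=z\xi$ and $\Psi=-z\xi$. The unique solution is $u=z\bar u(s)$ and $W=m(s)+z\bar w(s)\xi$, where
$$\bar u'=1-\tfrac14\bar u|\bar u|,\qquad
\bar w'=1+\tfrac\theta4\bar u|\bar u|-\tfrac12|\bar u|\bar w,\qquad
m'=\tfrac14\bar u\bar w-\tfrac\theta8\bar u^2,$$
with $\bar u(0)=\bar w(0)=-1$ and $m(0)=0$. The function $\bar u$ increases, stays below $2$, and changes sign at some $s_*>0$. Moreover
$$(\bar w-\bar u)'=-\tfrac12|\bar u|(\bar w-\bar u)+\tfrac{\theta-1}4\bar u|\bar u| .$$
Since $\theta\ne1$ and $\bar u<0$ before $s_*$, it follows that $\bar w(s_*)\ne0$. So on one side of $s_*$ there is $s_0>0$ with
$$g:=-\bar u(s_0)\bar w(s_0)>0 .$$
At that time, the level that is better for an inspectee is also better for the inspector.

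\medskip
Step 2: the choice of constants. Put
$$\lambda=\sqrt{g/128},\qquad\bar a=2\lambda/\sqrt\ep,\qquad T=s_0+9\pi\sqrt{\ep/g},\qquad k_0=m'(s_0)+2\lambda^2 .$$
Let $D$ solve the globally Lipschitz equation
\begin{equation}\label{D}
D'=k_0-m'(s)+2\min_{0\le a\le\bar a}(\ep a^2-aD),\qquad D(s_0)=2\lambda\sqrt\ep,
\end{equation}
on $[0,T]$, and put $k_1=D(0)$. The right side of \eqref{D} is nonincreasing in $D$, and it equals $m'(s_0)-m'(s)$ at $D=2\lambda\sqrt\ep$. Since $m'$ is locally Lipschitz, $D=2\lambda\sqrt\ep+O(\ep)$ on $[s_0,T]$. Fix $\ep$ so small that on $[s_0,T]$
$$\tfrac14\bar a<\frac D{2\ep}<\tfrac34\bar a,\qquad-\bar u\bar w\ge\tfrac12g .$$

\medskip
Step 3: the contradiction. Suppose that a Lipschitz solution exists on $[0,T]$. By uniqueness, it is invariant under $(z,\xi,u,W)\mapsto(-z,-\xi,-u,W)$. So in state $0$ we have $u=0$ at $\xi=0$, and $\xi=0$ is a characteristic. Along it, $W-m$ solves the differential equation in \eqref{D} with initial value $k_1$, and hence equals $D$. For $s\in[s_0,T]$ and small $\xi$, both rates $a_{\pm1}$ therefore lie in $(\bar a/4,3\bar a/4)$. Their first order conditions give
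$$a_1-a_{-1}=-\bar w\xi/\ep .$$

Follow a characteristic in state $0$ that starts at $t=0$ from a small $\xi\ne0$. Since the drift is Lipschitz, $\xi$ stays small and never vanishes. Along this curve $d\xi/ds=-\beta$, and by \eqref{red} the ratio $p=u/\xi$ satisfies
$$\frac{dp}{ds}=\tfrac14p^2-\big(a_1+a_{-1}+\tfrac34|u|\big)p-\frac{\bar u\bar w}\ep\qquad\text{on }[s_0,T].$$
If the starting point is close enough to $0$, the bracket lies in $[0,2\bar a]$. Also $2\bar a|p|\le p^2/8+8\bar a^2$ and $8\bar a^2=g/(4\ep)$. Therefore
$$\frac{dp}{ds}\ge\frac18\Big(p^2+\frac g\ep\Big).$$
Hence $\arctan(p\sqrt{\ep/g})$ increases by at least $\frac18\sqrt{g/\ep}\,(T-s_0)=9\pi/8$ on $[s_0,T]$, which is impossible. \qed

\section*{References}
{\small\parindent0pt\parskip3pt

Avenhaus, R., von Stengel, B., and Zamir, S. (2002). Inspection games. In \emph{Handbook of Game Theory with Economic Applications}, vol.~3. Elsevier.

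Bayraktar, E., and Cohen, A. (2018). Analysis of a finite state many player game using its master equation. \emph{SIAM J. Control Optim.} 56.

Bertucci, C., Lasry, J.-M., and Lions, P.-L. (2024). On Lipschitz solutions of mean field games master equations. \emph{J. Funct. Anal.} 287.

Cai, Y., Candogan, O., Daskalakis, C., and Papadimitriou, C. (2016). Zero-sum polymatrix games: a generalization of minmax. \emph{Math. Oper. Res.} 41.

Cardaliaguet, P., Cirant, M., and Porretta, A. (2020). Remarks on Nash equilibria in mean field game models with a major player. \emph{Proc. Amer. Math. Soc.} 148.

Cardaliaguet, P., Cirant, M., and Porretta, A. (2023). Splitting methods and short time existence for the master equations in mean field games. \emph{J. Eur. Math. Soc.} 25.

Cardaliaguet, P., Delarue, F., Lasry, J.-M., and Lions, P.-L. (2019). \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press.

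Carmona, R., and Wang, P. (2016). Finite state mean field games with major and minor players. arXiv:1610.05408.

Cecchin, A., and Pelino, G. (2019). Convergence, fluctuations and large deviations for finite state mean field games via the master equation. \emph{Stochastic Process. Appl.} 129.

Delarue, F., and Mou, C. (2025). Major-minor mean field games: common noise helps. Preprint.

Dresher, M. (1962). A sampling inspection problem in arms control agreements: a game-theoretic analysis. RAND Memorandum RM-2972-ARPA.

Gangbo, W., and M\'esz\'aros, A. R. (2022). Global well-posedness of master equations for deterministic displacement convex potential mean field games. \emph{Comm. Pure Appl. Math.} 75.

Huang, M. (2010). Large-population LQG games involving a major player: the Nash certainty equivalence principle. \emph{SIAM J. Control Optim.} 48.

Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete} 31.

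Kolokoltsov, V., and Yang, W. (2015). Inspection games in a mean field setting. arXiv:1507.08339.

Lacker, D. (2020). On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.} 30.

Lasry, J.-M., and Lions, P.-L. (2007). Mean field games. \emph{Japan. J. Math.} 2.

Lasry, J.-M., and Lions, P.-L. (2018). Mean-field games with a major player. \emph{C. R. Math. Acad. Sci. Paris} 356.

Maschler, M. (1966). A price leadership method for solving the inspector's non-constant-sum game. \emph{Naval Res. Logist. Quart.} 13.

Meynard, C. (2026). Lipschitz solutions to mean field games with a major player and applications. arXiv:2603.15204.

von Stengel, B. (2016). Recursive inspection games. \emph{Math. Oper. Res.} 41.

}

\end{document}
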